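# Computational Limits of Latent Preference Matrix Estimation with Graph Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A social graph can reduce the number of ratings that a recommender system needs. Jo and Lee quantified this gain for exact recovery of a discrete-valued preference matrix, but their efficient algorithm requires a graph that already clusters almost every user. We study the sparse regime, where users have boundedly many ratings and friends on average and computation can be the main obstacle. For every set of preference vectors and every stochastic block model with comparable edge probabilities, we show that one explicit matrix recursion describes the error of efficient estimation at all sample sizes. A polynomial-time algorithm reaches the predicted error with a constant factor more data. With a constant factor less data, no polynomial of degree $N^{1/1000}$ beats it, where $N$ counts users and items. These factors do not depend on the number of clusters, the number of levels or the preference vectors. As an application, a graph can reduce the ratings needed by efficient methods exponentially, in a model that exhaustive search solves without it.

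## 1 Introduction

Recommender systems often supplement sparse ratings with a social graph. Ahn et al. [2] determined how many ratings the graph saves in a model with two user clusters. Jo and Lee [12] extended the answer to $K$ clusters and $d$ arbitrary preference levels.

Two questions remain. First, exact recovery requires logarithmically many ratings of every item, and real data are much sparser. The raw Epinions data in [12] have about five ratings per item. At this density one should ask for the best attainable error.

Second, the algorithm of [12] begins by clustering the graph, and its guarantee requires this step to be almost exact. Its authors leave open how to use ratings and graph together when the graph is weak [12, Remark 12]. With many clusters, the answer is expected to differ greatly from the information-theoretic limit. It depends on the whole preference matrix, because coarse information about users can expose item features, which can in turn expose finer information about users.

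We answer both questions up to a constant factor in the amount of data, using low-degree polynomials as the model of efficient computation in the converse. We define a curve $\mathcal E(t)$ by a finite-dimensional recursion, where $t$ multiplies the amount of data. If the levels lie in $[\tau,1-\tau]$ and the edge probabilities are within a factor $1/\tau$ of each other, then

$$\text{polynomial time attains error } \mathcal E(1/100),\qquad \text{low degree cannot beat } \mathcal E(20/\tau).$$

No symmetry, separation or rank assumption is made. The graph may be absent.

Sec. 2 reviews earlier work and Sec. 3 sets up the model. Sec. 4 states the main theorem, Sec. 5 describes the algorithm, and Sec. 6 applies the theorem to a family with many clusters. Sec. 7 discusses limitations. The appendix contains all proofs.

### 1.1 Notation

We write $\preceq$ for the positive semidefinite order, $\circ$ for the entrywise product, $e_z$ for a standard basis vector, and $\operatorname{spr}$ for the spectral radius. In proofs, the constants $c,C>0$ may depend on everything except $N$.

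## 2 Related Work

Exact recovery with graph side information is studied in [2, 9, 12, 25]. Related thresholds are known for node attributes [4] and bipartite graphs [7]. These results concern growing degrees.

For bounded degrees, Decelle et al. [8] conjectured that belief propagation describes what efficient algorithms can achieve. Its Gaussian counterpart is state evolution [14], and our recursion is of this known form. Efficient recovery better than chance is known above the Kesten–Stigum threshold [1, 6, 11, 17, 21], also for general models with an unstable uninformative fixed point [15]. Optimal accuracy is known for symmetric models with two communities or with a strong signal [10, 20, 24].

On the converse side, Schramm and Wein [22] introduced the cumulant bound that we use. Luo and Gao [16] and Sohn and Wein [23] identify regimes of block models in which low-degree polynomials learn essentially nothing. Montanari and Wein [18] match state evolution at informative fixed points, for Gaussian rank-one models and polynomials of constant degree. We know of no earlier result that bounds the whole error curve from both sides for general sparse models, with a converse at polynomial degree.

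**Remark 1.** Several ingredients are borrowed. Long paths and color coding come from [3, 11, 17], and matrix-weighted walks appear in [15]. Our comparisons between noise distributions are estimation analogues of Kunisky's channel monotonicity [13]. The converse uses Bolthausen's Gaussian conditioning [5], with orthogonalized increments as in [19]. The two main new steps are a way to reuse the same data over many rounds of cluster splitting (Lemma 6), and a genie that reduces an informative fixed point to a centered problem (Lemma 8).

## 3 Problem Formulation

There are $n$ users and $m$ items, together called *nodes*. Let $N=n+m$ and $n=\omega N$, with $\omega\in(0,1)$ fixed. The *side* of a node, user or item, is known. The preference levels satisfy $0<\tau\le p_1<\dots<p_d\le1-\tau$.

The *type* of a user is its cluster $k\in[K]$. The type of an item is the vector $w\in\{p_1,\dots,p_d\}^K$ of levels that the clusters assign to it. Put $P(k,w)=w_k$. The types $z_v$ are independent, with one arbitrary distribution for users and another for items. The latent preference matrix is $R_{ij}=P(z_i,z_j)$.

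Let $\mathcal Z$ be the set of types of positive probability and $q=|\mathcal Z|$. Let $\mu$ be the law of the type of a uniformly random node. We abbreviate $e_{z_v}$ to $e_v$.

**Observed rating matrix $Y^\Omega$.** Given the types, each entry is observed independently with probability $p$. An observed entry equals $+1$ with probability $R_{ij}$ and $-1$ otherwise. Unobserved entries equal $0$.

**Observed social graph $G$.** Given the types, users $i,i'$ are joined independently with probability $\rho B(z_i,z_{i'})$. Here $B$ is any symmetric matrix with entries in $[\tau,1]$.

We let $N\to\infty$ with $Np>0$, $N\rho\ge0$ and all other parameters fixed. Estimators know the parameters but not the types.

**Definition 1.** The error of an estimator is $\mathrm{MSE}(\hat R)=\frac1{nm}\mathbb E\|\hat R-R\|_F^2$. It has *degree at most $\ell$* if each $\hat R_{ij}$ is a polynomial of degree at most $\ell$ in the entries of $Y^\Omega$ and of the adjacency matrix of $G$.

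**Remark 2.** The graph model of [12] has $\rho=\alpha$, with $B$ equal to $1$ on the diagonal and $\beta/\alpha$ elsewhere. Discreteness of the levels is what makes the number of item types finite, since $q\le K+d^K$.

## 4 Computational Limit on Sample Complexity

Define the symmetric $q\times q$ matrix

$$L=\begin{pmatrix}\sqrt{N\rho}\,B&\sqrt{Np}\,P\\ \sqrt{Np}\,P^\top&0\end{pmatrix}.$$

**Definition 2.** Consider any observation of a uniformly random node that includes its side. Let $\pi\in\mathbb R^q$ be the posterior of its type. The *overlap* of the observation is $M=\mathbb E\,\pi\pi^\top$. It is block diagonal, with a user block $M_U$ and an item block $M_I$. Put

$$\mathrm{mse}(M)=\mathbb E R_{ij}^2-\frac{\operatorname{tr}(M_UPM_IP^\top)}{\omega(1-\omega)}.$$

This is the error of $\pi_i^\top P\pi_j$ when user $i$ and item $j$ are observed independently. It decreases as $M$ increases.

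For $S\succeq0$, a *Gaussian look of strength $S$* at type $z$ is the vector $h=Se_z+S^{1/2}g$, where $g$ is standard Gaussian. Its likelihood is proportional to $\exp(h(z)-S(z,z)/2)$. Observing $Ae_z+g$ is equivalent to a look of strength $A^\top A$, and strengths of independent looks add. Let $\Psi(S)$ be the overlap of the side together with such a look.

**Definition 3.** For $t,\eta>0$, iterate

$$S\ \longmapsto\ t\,L\Psi(S)L+\eta I \tag{1}$$

from $S=0$. Let $S_*(t)$ be the limit as first the number of steps tends to infinity and then $\eta\downarrow0$. Both limits exist by monotonicity. The *predicted error* is $\mathcal E(t)=\mathrm{mse}(\Psi(S_*(t)))$.

**Theorem 1.** The following holds for every model of Sec. 3.

(I) (achievability) For every $\epsilon>0$, there is a randomized algorithm with running time polynomial in $N$ such that $\limsup_N\mathrm{MSE}(\hat R)\le\mathcal E(1/100)+\epsilon$.

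(II) (impossibility) Every estimator of degree at most $N^{1/1000}$ satisfies $\liminf_N\mathrm{MSE}(\hat R)\ge\mathcal E(20/\tau)$.

Multiplying $t$ by a factor is the same as multiplying both $p$ and $\rho$ by it. Thus any error attained by a low-degree estimator at rates $(p,\rho)$ is attained, up to $\epsilon$, in polynomial time at rates $\frac{2000}{\tau}(p,\rho)$.

**Remark 3.** (How does the graph enter?) Let $A_U=M_U/\omega$ and $A_I=M_I/(1-\omega)$. At $t=1$, the recursion gives users and items looks of strengths

$$mp\,PA_IP^\top+n\rho\,BA_UB\qquad\text{and}\qquad np\,P^\top A_UP.$$

Ratings and friendships contribute additively, as in [12]. Here, however, each is weighted by what has already been learned about its other endpoint.

## 5 The Proposed Algorithm

The algorithm maintains a list of sets $A_1,\dots,A_s\subset\mathcal Z$, initially empty. Together with the two sides, they generate a partition $\mathcal P$ of $\mathcal Z$ into *classes*.

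For each listed set $A$, every node holds three *hints*. A hint is a random sign with mean $\theta_A$ if the node's type is in $A$, and mean $-\theta_A$ otherwise. The constant $\theta_A>0$ may be very small.

**Algorithm description**

**Input:** $Y^\Omega$, $G$, the model parameters, $\epsilon$.

**Output:** An estimate $\hat R$.

**Preprocessing.** Form one graph whose edges are the $+1$ ratings and the friendships. Orient each edge at random and assign it to one of three batches at random. Divide batch 3 at random into $3q+1$ portions.

**Stage 1. Local propagation.** Spread the hints along batch 1 for a bounded number of steps. This gives each node a posterior $\pi_v$.

**Stage 2. Finding a splitting set.** Find a set $H$ of nodes to which two types in one class connect at different rates. We obtain $H$ either directly from the hints, or from long paths in batch 2 weighted by the posteriors. If neither method applies, output the candidate $\hat R_{ij}=\pi_i^\top P\pi_j$.

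**Stage 3. Making new hints.** Each node counts its edges from $H$ in unused portions of batch 3 and converts the counts into hints for a new set $A_{s+1}$. Return to Stage 1.

**Stage 4. Validation.** Stages 2 and 3 need $O(\log N)$ bits of information about the unknown types. Try all values of these bits, and select among the candidates using the last portion of batch 3.

**Remark 4.** There can be nearly $q$ rounds, so using fresh data in each would lose a factor $q$. We avoid this loss by giving the new hints a law that depends on the earlier data only through the list of sets. Batches 1 and 2 can then be reused. Dividing batch 3 only weakens the hints, and their strength does not affect the final error bound.

## 6 An Example: The Computational Value of the Graph

Let $n=m$ and $K=2^k$ with $k\ge2$. Users and items have uniform types $(x,s)$ and $(y,s')$ in $\{0,1\}^{k-1}\times\{0,1\}$. Let $\chi_1,\dots,\chi_k$ be the coordinates of a user type, written as signs. Set

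$$P=\frac12+\frac14(-1)^{\langle x,y\rangle+s+s'},\qquad B=\frac12\mathbf 1\mathbf 1^\top+\frac1{4k}\sum_{l=1}^k\chi_l\chi_l^\top .$$

The constant estimate $1/2$ has error $1/16$.

**Theorem 2.** For every $\epsilon>0$ there is $C_\epsilon$, independent of $K$, such that the following hold as $N\to\infty$.

(a) Without the graph, exhaustive search has error at most $\epsilon$ if $np\ge C_\epsilon\log K$.

(b) Without the graph, every estimator of degree at most $N^{1/1000}$ has error at least $1/16-o(1)$ if $np\le K/20$.

(c) If $n\rho\ge C_\epsilon\log^4K$, a polynomial-time algorithm has error at most $\epsilon$ when $np\ge C_\epsilon\log K$.

## 7 Conclusion

The recursion (1) describes efficient preference estimation in every model of Sec. 3, up to a factor $2000/\tau$ in the amount of data. It also captures gains from the graph that information-theoretic thresholds miss.

The result has three limitations. The constant factor is not sharp. The degrees and the number of types are fixed as $N$ grows, and the exponent of the running time depends on the model. Finally, the converse covers low-degree polynomials, and its extension to all efficient algorithms is conjectural.

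# Appendix

## A Proof of Theorems

### A.1 Preliminaries

For a posterior $\pi$, let $\Sigma=\operatorname{diag}(\pi)-\pi\pi^\top$. For the posterior from a look of strength $S$, define

$$\mathcal T_S(X)=L\,\mathbb E[\Sigma X\Sigma]\,L.$$

This map is completely positive, so $\operatorname{spr}(\mathcal T_S)=\lim_k\|\mathcal T_S^k(I)\|^{1/k}$. Note also that additional observations increase the overlap, since $\varphi^\top M\varphi=\mathbb E(\pi^\top\varphi)^2$.

**Lemma 1.** (a) The map $\Psi$ is continuous and monotone. For $X\succeq0$ tending to zero, uniformly in $S$,

$$\Psi(S+X)=\Psi(S)+\mathbb E[\Sigma X\Sigma]+O(\|X\|^{3/2}).$$

(b) Fix $t>0$ and $\Gamma\succeq0$. The iteration $S\mapsto tL\Psi(S)L+\eta\Gamma$, started at $0$, increases to a fixed point $S(\eta)$. This fixed point lies below every $\bar S\succeq0$ with $tL\Psi(\bar S)L+\eta\Gamma\preceq\bar S$.

(c) Almost every $\eta>0$ is *regular*, meaning that $S(\cdot)$ is continuous at $\eta$ and $\sum_k(t\mathcal T_{S(\eta)})^k(\Gamma)$ converges.

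*Proof.* (a) Continuity follows from the likelihood formula. An extra look of strength $X$ changes $\pi$ to

$$\pi'=\pi+\Sigma X^{1/2}g+O\big(\|X\|(1+|g|^2)\big).$$

Posteriors form a martingale, so $\Psi(S+X)-\Psi(S)=\mathbb E(\pi'-\pi)(\pi'-\pi)^\top$. This gives monotonicity and the expansion.

(b) This follows by induction, as $\Psi$ is monotone, continuous and bounded.

(c) The function $S(\eta)$ is monotone, hence differentiable almost everywhere. At such a point, (a) gives $S'=t\mathcal T_{S(\eta)}(S')+\Gamma$ with $S'\succeq0$. Iterating this identity bounds every partial sum by $S'$. ∎

**Lemma 2.** Let $z$ take finitely many values, and let $0\le r_l(z)\le s_l$ for finitely many $l$. Independent observations $\mathrm{Poi}(r_l(z))$ have overlap at least that of independent observations $\mathcal N(r_l(z),s_l)$.

*Proof.* Let $f$ be a polynomial in the Gaussian observations. Its conditional mean is a polynomial $F(r)$. Replacing the monomials of $F$ by falling factorials gives a polynomial $\tilde f$ in the Poisson observations with the same conditional mean. The Hermite and Charlier expansions give

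$$\mathbb E[\tilde f^2\mid z]=\sum_\beta\frac{r^\beta}{\beta!}(\partial^\beta F(r))^2\le\sum_\beta\frac{s^\beta}{\beta!}(\partial^\beta F(r))^2=\mathbb E[f^2\mid z].$$

So $\tilde f$ estimates any $\varphi(z)$ at least as well as $f$ in mean square. Polynomials are dense in $L^2$ of a finite Gaussian mixture, and the minimum error is $\mathbb E\varphi(z)^2-\varphi^\top M\varphi$. ∎

### A.2 Proof of Theorem 1 (I): Achievability

**Overview of the proof:** Hints for a partition $\mathcal P$ let local propagation reach a fixed point of state evolution. If this point is stable in the directions that split classes, it is as good as $S_*(1/100)$. Otherwise, long paths find a splitting set and we refine $\mathcal P$.

**Proof dependencies:** (I) ← Lemmas 3–6. Lemma 3 ← Lemma 1. Lemma 4 ← Lemmas 1, 2.

Let $\lambda(z,z')/N$ be the edge probability in the combined graph. Let $\bar\lambda(z,z')$ equal $N\rho$ for two users, $Np$ for a user and an item, and $0$ for two items. Then $\lambda\le\bar\lambda$ and $L=\lambda/\sqrt{\bar\lambda}$, with $0/0=0$. We condition on the types. With probability $1-o(1)$ their proportions are $\mu+O(N^{-1/3})$.

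We may work in a Poisson model, where each batch has independently $\mathrm{Poi}(\lambda(z_u,z_v)/(6N))$ edges on every ordered pair, including loops. Indeed, the union of the batches is a simple undirected graph with probability bounded away from zero. Conditional on this event, edges are independent with probabilities $\lambda/(N+\lambda)$, and have uniform orientations and batches. This law is within $o(1)$ of the true law in total variation. Hence failure probability $\delta$ in the Poisson model gives failure probability $C\delta+o(1)$ in the true model, with $C$ independent of $\delta$.

Fix a partition $\mathcal P$ that refines the sides. Let $\mathcal V$ be the space of functions constant on its classes, and $\mathcal V^\perp$ its orthogonal complement in $L^2(\mu)$. Call $\mathcal P$ *equitable* if $L\operatorname{diag}(\mu)\mathcal V\subset\mathcal V$.

Let $L_\parallel$ be the $\mu$-average of $L$ over pairs of classes, and let $L_\perp=L-L_\parallel$. For equitable $\mathcal P$, the range of $L_\perp$ lies in $\mathcal V^\perp$. Define

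$$J=\sum_{c\in\mathcal P}(\mu\circ1_c)(\mu\circ1_c)^\top,\qquad T_M(X)=L_\perp(M\circ X)L_\perp,\qquad \kappa(M)=\operatorname{spr}(T_M).$$

The function $\kappa$ is continuous. By the Schur product theorem, it is monotone on positive semidefinite matrices.

**Lemma 3.** Let $\mathcal P$ be equitable and $\Gamma=LJL$. Let $S=S(\eta)$ be as in Lemma 1, with $\eta$ regular. If $t\kappa(\Psi(S))\le1$, then $S_*(t/2)\preceq S$.

*Proof.* By induction, all iterates have range in $\mathcal V$, and their posteriors satisfy $\pi/\mu\in\mathcal V$. The same holds for $S$.

If $X\succeq0$ has range in $\mathcal V$, then $\mathbb E[\Sigma X\Sigma]$ has range in $\operatorname{diag}(\mu)\mathcal V$. So $\mathcal T_S(X)\preceq C\Gamma$, and regularity gives $(t\mathcal T_S)^k(X)\to0$.

If $\varphi\in\mathcal V^\perp$, then $\Sigma\varphi=\pi\circ\varphi$, and this vector sums to zero on each class. Hence $\mathcal T_S=T_{\Psi(S)}$ on positive semidefinite matrices with range in $\mathcal V^\perp$, and this set is preserved.

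The identity is dominated by a sum of one matrix of each kind. Therefore $\operatorname{spr}(t\mathcal T_S)\le1$, and $X=\sum_k(t\mathcal T_S/2)^k(I)$ converges. For small $s>0$, Lemma 1(a) gives

$$\tfrac t2L\Psi(S+sX)L\preceq S+s(X-I)+o(s)I\preceq S+sX-\tfrac s2I.$$

By Lemma 1(b), $S_*(t/2)\preceq S+sX$. Let $s\downarrow0$. ∎

From now on $t=1/50$ and $\Gamma=LJL$. In Lemmas 4 and 5 the hints are *ideal*: given the types, they are independent of each other and of batches 1 and 2.

Every class indicator has a bounded unbiased estimator from one copy of the hints. It is the side indicator times a product of factors $(1\pm\text{hint}/\theta_A)/2$. In particular, the likelihood functions of the side and one copy of the hints span $\mathcal V$.

**Lemma 4.** For every sufficiently small $\eta$ and every $\zeta>0$, there is a finite-valued node label whose limiting law has overlap $M\succeq\Psi(S(\eta))-\zeta I$. It is computed from a bounded-depth in-neighborhood in batch 1 and the first copy of the hints.

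*Proof.* In-neighborhoods converge to a multitype Poisson tree, on which we construct the label. Start with the side and the hints. By the spanning property, their overlap satisfies $M_0\succeq12\eta J$ for small $\eta$.

Given a label with overlap $M$, append the hints to it. The result has overlap $M'\succeq(M+M_0)/2$. Suppose it takes the value $l$ with probability $w_l$ and posterior $\pi_l$.

At a node of type $z$, the numbers of in-neighbors with each value $l$ are independent Poisson variables with means $w_l(\lambda\pi_l)(z)/6\le w_l\bar\lambda/6$. Here $\bar\lambda$ depends only on the two sides. Apply Lemma 2 conditionally on the side of the node. The counts have overlap at least

$$\Psi(LM'L/6)\succeq\Psi(tLML+\eta\Gamma).$$

Truncating the counts gives a finite-valued label, with arbitrarily small loss in overlap. Iterate finitely many times and use Lemma 1(a) to control the accumulated loss. ∎

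Let $\pi_v$ be the posterior of the label of $v$ under the limiting law. The explorations of two nodes can be coupled with independent branching processes with error $O(1/N)$. Replacing the empirical type proportions by $\mu$ changes expectations by $O(N^{-1/3})$. Chebyshev's inequality thus gives the following fact.

(∗) With probability $1-o(1)$, the empirical law of (type, label, all hints) is within $N^{-1/4}$ of its limit.

For a set $H$ of nodes, put $m_H=\frac1N\sum_{v\in H}e_v$. Call $H$ *$c$-splitting* if $\lambda m_H$ differs by at least $c$ at two types in the same class. If $H$ lies in one side, then on each class $\lambda m_H$ equals $Lm_H$ times the constant $\sqrt{\bar\lambda}$.

**Lemma 5.** Suppose that $\mathcal P$ is not equitable, or that it is equitable and the label has $\kappa(M)\ge48$. For every $\delta>0$ there are $c>0$ and a polynomial-time algorithm that lists sets of nodes, one of which is $c$-splitting with probability at least $1-\delta-o(1)$.

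*Proof.* If $\mathcal P$ is not equitable, list the sets of nodes with a given side and given first hints. The limits of their vectors $m_H$ span $\operatorname{diag}(\mu)\mathcal V$. For one of these limits $Lm_H\notin\mathcal V$, which suffices.

Now let $\mathcal P$ be equitable and $\kappa=\kappa(M)\ge48>6e^2$.

*The statistic.* Let $\hat e_v,\tilde e_v$ be the unbiased estimates of the class indicator vector from the second and third hints. Let $\bar L$ be $L_\parallel$ indexed by classes. With $Y_{uv}$ the edge count in batch 2, put

$$\xi_{uv}=\frac{6Y_{uv}}{\sqrt{\bar\lambda(z_u,z_v)}}-\frac1N\hat e_u^\top\bar L\tilde e_v .$$

Let $\ell=\lceil20\log N\rceil$ and divide the nodes at random into $\ell$ equal color groups. We ignore the fewer than $\ell$ leftover nodes, which change the counts below by factors $1+o(1)$.

For $\gamma=(v_1,\dots,v_h)$, let $\Phi_\gamma=D_{v_1}L_\perp D_{v_2}\cdots L_\perp D_{v_h}$, where $D_v=\operatorname{diag}(\pi_v)$. Define

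$$g_{uv}=\sum_\gamma\Phi_\gamma\prod_{i<\ell}\xi_{v_iv_{i+1}},$$

where $\gamma$ ranges over sequences from $u$ to $v$ that use each color once. Dynamic programming over sets of colors computes these matrices in time $2^\ell N^{O(1)}$.

Condition on everything except batch 2. The $\xi_{uv}$ are then independent, with variances at most $6/N$.

*Transfer matrices.* Write $N\mathbb E\xi_{uv}=a_u^\top\Lambda b_v$, where

$$a_v=(e_v,\hat e_v),\qquad b_v=(e_v,\tilde e_v),\qquad \Lambda=\operatorname{diag}(L,-\bar L).$$

Let $F_c$ be the average of $(b_va_v^\top)\otimes D_v$ over color $c$. In the limiting law, $a_v$, $b_v$ and $\pi_v$ are independent given the type $z$. Both $a_v$ and $b_v$ have conditional mean $Ue_z$, for a matrix $U$ with $U^\top\Lambda U=L_\perp$. Also $\mathbb E[e_v\pi_v^\top]=M$.

Let $\mathbf M$ be the diagonal $q^2\times q^2$ matrix listing the entries of $M$. Put $\mathbf A=L_\perp\otimes L_\perp$, $\mathbf U=U\otimes I$ and $\boldsymbol\Lambda=\Lambda\otimes L_\perp$. Then $\kappa=\|\mathbf M^{1/2}\mathbf A\mathbf M^{1/2}\|$, so $\|(\mathbf{AM})^j\|\le C\kappa^j$.

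By (∗) and Hoeffding's inequality, with probability $1-o(1)$ every $F_c$ equals $\mathbf{UMU}^\top+O(N^{-1/4})$. Expanding a product in these errors gives, for $j\le\ell$,

$$F_{c_1}\boldsymbol\Lambda F_{c_2}\cdots\boldsymbol\Lambda F_{c_j}=\mathbf{UM}(\mathbf{AM})^{j-1}\mathbf U^\top+O(\ell N^{-1/4}\kappa^j)=O(\kappa^j).\tag{2}$$

The same expansion, applied to $\frac1N\sum_v\pi_v\pi_v^\top=M+O(N^{-1/4})$, gives

$$\sum_{\gamma\in[N]^h}\|\Phi_\gamma\|_F^2\le C(N\kappa)^h\qquad(h\le\ell).\tag{3}$$

*The mean.* Let $\sigma=\kappa^\ell\ell!/\ell^\ell$ and

$$\Theta=\sum_{u,v}(L_\perp e_ue_v^\top L_\perp)\otimes(L_\perp g_{uv}L_\perp).$$

Summing (2) over the $\ell!$ color orders gives

$$\mathbb E\Theta=N\frac{\ell!}{\ell^\ell}\big[\mathbf A(\mathbf{MA})^\ell+o(\kappa^\ell)\big].$$

Since $\|\mathbf M^{1/2}\mathbf A(\mathbf{MA})^\ell\mathbf M^{1/2}\|=\kappa^{\ell+1}$, we get $\|\mathbb E\Theta\|\ge cN\sigma$.

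*The variance.* Expand $\Theta$ in the orthogonal monomials $\prod_{e\in\beta}(\xi_e-\mathbb E\xi_e)$. A contributing $\beta\ne\emptyset$ consists of $j\ge1$ disjoint directed paths $\gamma_1,\dots,\gamma_j$. Suppose they have $s$ nodes in total, hence $s-j$ edges.

These paths and the unused colors can be ordered in $(\ell-s+j)!$ ways. For each order, (2) bounds the sum over the nodes in each gap. The coefficient of $\beta$ therefore has norm at most

$$(\ell-s+j)!\Big(\frac N\ell\Big)^{\ell-s}N^{-(\ell-1-s+j)}C^{j+1}\kappa^{\ell-s}\prod_i\|\Phi_{\gamma_i}\|_F\le CN\sigma\Big(\frac{C\ell}N\Big)^j\Big(\frac e\kappa\Big)^s\prod_i\|\Phi_{\gamma_i}\|_F.$$

Here we used $\ell!/(\ell-s)!\ge(\ell/e)^s$. After squaring, the sum over one path contributes, by (3), at most

$$\sum_{h\ge1}(e/\kappa)^{2h}(6/N)^{h-1}C(N\kappa)^h\le C'N.\tag{4}$$

It follows that

$$\mathbb E\|\Theta-\mathbb E\Theta\|^2\le CN^2\sigma^2\sum_{j\ge1}(C\ell^2/N)^j=o(N^2\sigma^2).$$

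*The second moment.* Expand $g_{uv}$ in the same way. Unless $\beta$ is a whole path from $u$ to $v$, it consists of a path starting at $u$, a path ending at $v$, and $j\ge0$ other paths. The first two may be single nodes. The same count bounds the coefficient by

$$\frac{C\sigma}N\Big(\frac{C\ell}N\Big)^j\Big(\frac e\kappa\Big)^s\prod_i\|\Phi_{\gamma_i}\|_F,$$

where $s$ and the product now include all $j+2$ paths. By (4), these terms contribute at most $C\sigma^2\sum_{j\ge0}(C\ell^2/N)^j$ to $\sum_{u,v}\mathbb E\|g_{uv}\|_F^2$. By (3), whole paths contribute at most

$$CN(6\kappa)^\ell\le CN\sigma^2(6e^2/\kappa)^\ell=o(\sigma^2).$$

*Rounding.* With probability $1-\delta-o(1)$ we now have $\|\Theta\|\ge cN\sigma$ and $\sum_{u,v}\|g_{uv}\|_F^2\le C\sigma^2/\delta$. By Cauchy–Schwarz, there are a node $u$, a type $z$, and a matrix position whose entries $f_v$ in $g_{uv}$ satisfy

$$\Big|\sum_vf_vL_\perp(z,z_v)\Big|\ge c\sqrt{\delta N}\,\|f\|_2>0.$$

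Normalize so that $\|f\|_2^2=N$, and write $f$ as an integral of signed indicators of its level sets. Levels beyond $\pm b$ contribute at most $CN/b$ to the sum. Taking $b$ to be a large constant, we find a level set $H$ with $|(L_\perp m_H)(z)|\ge c'$.

The intersection of $H$ with one of the sides retains half of this bound. Since $L_\perp m_H\in\mathcal V^\perp$ and $L_\parallel m_H\in\mathcal V$, that intersection is $c''$-splitting. We list all these intersections, over all $u$, matrix positions and levels. ∎

**Lemma 6.** For every $c>0$ there is $\theta>0$ with the following property. Let $H$ be a $c$-splitting set that is independent of three portions of batch 3. Then there is a set $A\subset\mathcal Z$ that splits a class, and these portions yield three ideal hints for $A$ of strength $\theta$, conditionally on all earlier data. The construction needs only $H$ and $m_H$.

*Proof.* In one portion, the numbers $Y_v$ of edges from $H$ to $v$ are independent $\mathrm{Poi}(r(z_v))$, where $r=\lambda m_H/(6(3q+1))$. Two types in one class have rates that differ by a constant. Between these two rates is an interval of length at least $c'>0$ containing no value of $r$. Let $A$ be the set of types above this interval.

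Choose a smooth function $\chi$ equal to $-1$ below the interval and $+1$ above it, with its first $q$ derivatives bounded in terms of $c'$. Let $\sum_{k<q}h_kx^k/k!$ be the polynomial of least degree that interpolates $e^x\chi(x)$ at the distinct values of $r$. Put $h_k=0$ for $k\ge q$.

Divided differences are bounded by derivatives. So Newton's formula gives $|h_k|\le1/\theta$ for a constant $\theta$, however close the interpolation points are. Now

$$\mathbb Eh_{Y_v}=e^{-r(z_v)}\sum_k\frac{h_k\,r(z_v)^k}{k!}=\chi(r(z_v)).$$

Give $v$ a random sign with conditional mean $\theta h_{Y_v}$. Repeat with the other two portions. ∎

**Completing the proof.** Fix small $\delta,\zeta>0$. For each possible list $(A_1,\dots,A_s)$ we make the following choices in advance, by induction on $s$.

- If its partition is not equitable, apply Lemmas 5 and 6.
- If it is equitable, choose a regular $\eta$ small enough for Lemma 4.
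  - If $\kappa(\Psi(S(\eta)))>50$, choose a label with $\kappa(M)\ge48$, and apply Lemmas 5 and 6.
  - Otherwise, stop with a label satisfying $M\succeq\Psi(S(\eta))-\zeta I$.

In the last case, Lemma 3 gives $\mathrm{mse}(M)\le\mathcal E(1/100)+C\zeta$. By (∗), the candidate has empirical error $\mathrm{mse}(M)+o(1)$. Every other case refines the partition, so we stop within $q$ rounds.

To justify the reuse of batches 1 and 2, generate in advance independent ideal hints for the last set of every possible list. By Lemma 6, the actual hints can be coupled to equal the ideal ones along the list that occurs. The number of lists depends only on $q$. A union bound over all of them gives failure probability at most $C_q\delta+o(1)$.

In each round, the index of $H$ and the vector $Nm_H$ take $O(\log N)$ bits. Rounding the hint probabilities to precision $N^{-2}$ costs $o(1)$ in total variation. Enumerating these bits, with the same random coins in every run, gives polynomially many candidates in $[0,1]^{n\times m}$.

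The last portion of batch 3 gives an independent unbiased estimate $\tilde R$ of $R$. Select the candidate minimizing $\|\hat R\|_F^2-2\langle\hat R,\tilde R\rangle$. By Bernstein's inequality, each score deviates from its mean by $\zeta nm$ with probability at most $2e^{-c\zeta^2N}$. So the selection loses at most $2\zeta$ with probability $1-o(1)$. Taking $\delta$ and $\zeta$ small proves (I). ∎

### A.3 Proof of Theorem 1 (II): Converse

**Overview of the proof:** We first pass to Gaussian observations. A genie then uses part of the noise to reveal everything predicted by (1), while keeping the posterior of the types an exact product measure. What remains is a centered, subcritical problem, which we bound through cumulants.

**Proof dependencies:** (II) ← Lemmas 7–9. Lemmas 8, 9 ← Lemma 1.

Fix a user $i$ and an item $j$. All bounds below are uniform in this pair. Let $\ell=N^{1/1000}$. In this subsection we replace $L$ by $\sqrt{20/\tau}\,L$ and take $t=1$ and $\Gamma=I$.

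Fix a regular $\eta$, so that $\operatorname{spr}(\mathcal T_{S(\eta)})<1$. It suffices to prove the lower bound $\mathrm{mse}(\Psi(S(\eta)))-o(1)$ and then let $\eta\downarrow0$.

**Lemma 7.** It suffices to treat polynomials of degree at most $\ell$ in

$$W_{uv}=\frac{e_u^\top Le_v}{\sqrt N}+\Xi_{uv}+\Xi_{vu}+\Xi'_{uv}+\Xi'_{vu}+g_{uv}\qquad(u<v),$$

where all entries of $\Xi,\Xi',g$ are independent standard Gaussians.

*Proof.* Write the estimator as a polynomial in the indicators of $+1$ ratings, $-1$ ratings and friendships, with at most one indicator from each pair in a monomial. This does not raise its degree.

Expand it about the conditional means given the types. Its conditional second moment is a sum of quadratic forms in tensor products of the covariance matrices of the pairs. So replacing the indicators by Gaussians with the same means and smaller covariances preserves the conditional mean and does not increase the error.

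For large $N$, the two rating indicators have covariance at least $(\tau p-p^2)I\succeq(\tau p/2)I$. Two independent Gaussians with that variance are an affine function of one $\mathcal N(pR_{uv},\tau p/4)$ observation and independent noise. A friendship indicator can be replaced by $\mathcal N(\rho B(z_u,z_v),\tau\rho/4)$.

Rescaling these observations to variance $5$ gives $W$. Pairs with no observation carry only noise. Independent auxiliary noise can be conditioned on. ∎

Let $Z$ be the $N\times q$ matrix with rows $e_v^\top$.

**Lemma 8.** There is a $\sigma$-field $\mathcal F$, generated by functions of the types, $\Xi$ and auxiliary randomness, with the following properties.

(a) Given $\mathcal F$, the types are independent, with laws $\pi_v$ forming the rows of a matrix $\Pi$. Unconditionally, the pairs $(z_v,\pi_v)$ are independent. They are distributed as for a Gaussian look whose strength tends to $S(\eta)$.

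(b) On an event in $\mathcal F$ of probability $1-o(1)$, the matrix $V=ZL\tilde\Pi^\top/\sqrt N+\Xi$ is determined by $\mathcal F$. Here $\tilde\Pi$ is $\mathcal F$-measurable and $\|\Pi-\tilde\Pi\|_F^2\le N^{1-1/40}$.

*Proof.* Let $T=\lfloor N^{1/20}\rfloor$. Define a deterministic schedule by $S_0=\eta I$, $M_{-1}=0$, and

$$M_k=\Psi(S_k),\qquad S_{k+1}=S_k+L(M_k-M_{k-1})L+N^{-1/4}I.$$

It is increasing, and $S_{k+1}=LM_kL+(\eta+(k+1)N^{-1/4})I$. For $k\le T+1$, the matrix $S_k$ lies above the $k$-th iterate of (1) and below $S(\eta+(T+1)N^{-1/4})$. By regularity, $S_k\to S(\eta)$ uniformly for $T/2\le k\le T+1$.

Since $\operatorname{tr}M_k\le1$, there is $k_*\in[T/2,T]$ with $\operatorname{tr}(M_{k_*+1}-M_{k_*})\le3/T$.

*The genie.* First reveal a look of strength $S_0$ at each node. For $k=0,\dots,k_*$, proceed as follows. Let $\Pi_k$ be the current matrix of posteriors. Let $Q_k$ project $\mathbb R^N$ onto the span of the columns of $\Pi_0,\dots,\Pi_k$. With $\Pi_{-1}=0$ and $Q_{-1}=0$, put

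$$\Delta_k=(I-Q_{k-1})\Pi_k=(I-Q_{k-1})(\Pi_k-\Pi_{k-1}),\qquad \hat S_k=\tfrac1NL\Delta_k^\top\Delta_kL.$$

Call the step *good* if $\hat S_k\preceq S_{k+1}-S_k$. In a good step, reveal

$$V_k=ZL\Delta_k^\top/\sqrt N+\Xi(Q_k-Q_{k-1}),$$

together with independent looks of strength $S_{k+1}-S_k-\hat S_k$. In any other step, reveal only independent looks of strength $S_{k+1}-S_k$. At the end, reveal $\Xi(I-Q_{k_*})$. Let $\mathcal F$ be generated by everything revealed, and let $\Pi=\Pi_{k_*+1}$.

*Part (a).* By induction, given the types and the information before step $k$, the rows of $\Xi(I-Q_{k-1})$ are independent standard Gaussians on the range of $I-Q_{k-1}$. This holds because each step uses $\Xi$ only on a subspace determined by earlier information.

The columns of $\Delta_k$ lie in the range of $Q_k-Q_{k-1}$. So the rows of $V_k$ are independent looks of strength $\hat S_k$. In both kinds of step, each node therefore receives an independent look of the deterministic strength $S_{k+1}-S_k$. The last revealed matrix is conditionally independent of the types. This proves (a).

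*Part (b).* The rows of $\Pi_k-\Pi_{k-1}$ are independent and bounded. Their average second-moment matrix is $M_k-M_{k-1}$. By Hoeffding's inequality, with probability $1-o(1)$, for all $k\le k_*$,

$$\tfrac1N\Delta_k^\top\Delta_k\preceq\tfrac1N(\Pi_k-\Pi_{k-1})^\top(\Pi_k-\Pi_{k-1})\preceq M_k-M_{k-1}+N^{-1/3}I.$$

Then all steps are good. The revealed matrices sum to $V$, with $\tilde\Pi=\sum_{k\le k_*}\Delta_k$. Moreover,

$$\Pi-\tilde\Pi=(\Pi_{k_*+1}-\Pi_{k_*})+\sum_{k=1}^{k_*}Q_{k-1}(\Pi_k-\Pi_{k-1}).$$

The first term has expected squared norm at most $3N/T$. Given the information before step $k-1$, the projection $Q_{k-1}$ is fixed, and the rows of $\Pi_k-\Pi_{k-1}$ are independent and centered. So the $k$-th summand has expected squared norm at most $\operatorname{rank}Q_{k-1}\le qk$.

Hence $\mathbb E\|\Pi-\tilde\Pi\|_F^2\le C(N/T+T^3)$. Markov's inequality completes the proof. ∎

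**Reduction to a centered problem.** Condition on $\mathcal F$, on the event in Lemma 8(b). Let $\Sigma_v=\operatorname{diag}(\pi_v)-\pi_v\pi_v^\top$ and

$$\hat{\mathcal T}(X)=\frac1N\sum_vL\Sigma_vX\Sigma_vL.$$

By Lemma 8(a), this map converges in probability to $\mathcal T_{S(\eta)}$. So we may also assume that

$$\sum_{k\ge0}N^{-k}\sum_{v_1,\dots,v_k}\|L\Sigma_{v_1}L\cdots\Sigma_{v_k}L\|_F^2=\sum_{k\ge0}\operatorname{tr}\hat{\mathcal T}^k(L^2)\le C.\tag{5}$$

Put $x_v=e_v-\pi_v$ and $r_v=\pi_v-\tilde\pi_v$, where $\tilde\pi_v^\top$ is row $v$ of $\tilde\Pi$. The $x_v$ are independent and centered, with covariances $\Sigma_v$. Subtracting $V_{uv}+V_{vu}$ shows that $W_{uv}$ equals a known number plus

$$\Big(\frac{x_u^\top Lx_v}{\sqrt N}+g_{uv}\Big)+\Big(\frac{x_u^\top Lr_v}{\sqrt N}+\Xi'_{uv}\Big)+\Big(\frac{x_v^\top Lr_u}{\sqrt N}+\Xi'_{vu}\Big).$$

For fixed $u$, the middle terms form a vector $Ax_u+\text{noise}$, with $\|A\|^2\le\delta:=(1+\|L\|^2)N^{-1/40}$. This vector can be generated as a linear function of $\sqrt\delta\,x_u+\mathcal N(0,I)$ and independent noise.

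After conditioning on that noise, the estimator is a polynomial of degree at most $\ell$ in unit-variance Gaussian observations of the signals

$$X_{uv}=x_u^\top Lx_v/\sqrt N,\qquad X_{u,z}=\sqrt\delta\,x_u(z).$$

Let $y=R_{ij}-\pi_i^\top P\pi_j$. It is centered, bounded by $1$, and depends only on $z_i,z_j$.

We use the following theorem of Schramm and Wein [22, Theorem 2.2]. Let $(X,y)$ have finite moments, and let $f$ be a polynomial of degree at most $\ell$ in $X$ plus independent standard Gaussian noise. Then

$$(\mathbb Efy)^2\le\mathbb Ef^2\cdot\sum_{|\alpha|\le\ell}\frac{\kappa_\alpha^2}{\alpha!}.$$

Here $\kappa_\alpha$ is the joint cumulant of $y$ and the multiset $\alpha$ of coordinates of $X$. Consequently $\mathbb E(f-y)^2\ge\mathbb Ey^2-\sum_{|\alpha|\le\ell}\kappa_\alpha^2$.

**Lemma 9.** Under (5), $\sum_{|\alpha|\le\ell}\kappa_\alpha^2=o(1)$.

*Proof.* View $\alpha$ as a multigraph, with an edge for each $X_{uv}$ and a mark at $u$ for each $X_{u,z}$. The empty term vanishes. By independence, $\kappa_\alpha=0$ unless every component contains $i$ or $j$.

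Expand $\kappa_\alpha$ by the moment-cumulant formula. A block has zero moment if some node other than $i,j$ occurs in it exactly once, because each signal is linear in each of its centered vectors. In particular, no such node occurs exactly once in $\alpha$.

Call a node *ordinary* if it is not $i$ or $j$, has degree two, and has no mark. Its two edges must lie in the same block. The edges of $\alpha$ thus split into *chains*, which have ordinary interior nodes and non-ordinary endpoints. Each chain lies in one block.

Let $\alpha$ have $a$ chains, $h$ marks, and $b$ non-ordinary nodes other than $i,j$. Put $s=a+h$, so that $1\le s\le\ell$. Connectivity gives $b\le a$. Each of the $b$ nodes has degree at least three, or has a mark and degree at least one. Therefore $3b\le2a+2h$, that is,

$$s\le3(a-b+h).\tag{6}$$

Averaging a chain over its interior nodes $v_1,\dots,v_k$ gives

$$N^{-(k+1)/2}\,x_u^\top L\Sigma_{v_1}L\cdots\Sigma_{v_k}L\,x_{u'}.$$

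This has absolute value at most $w=2N^{-(k+1)/2}\|L\Sigma_{v_1}L\cdots\Sigma_{v_k}L\|_F$. The absolute coefficients in the moment-cumulant formula for $s+1$ objects sum to at most $(s+1)^{s+1}$. Hence

$$\kappa_\alpha^2\le(s+1)^{2s+2}\,\delta^h\prod_{\text{chains}}w^2.$$

By (5), the sum of $w^2$ over the length and interior nodes of one chain is at most $C/N$. There are at most $N^b(b+2)^{2a}(q(b+2))^h$ choices of non-ordinary nodes, chain endpoints and marks. By (6) and $b\le a$, we have $N^{b-a}\delta^h\le\delta^{s/3}$. Summing over $a,b,h$ gives

$$\sum_\alpha\kappa_\alpha^2\le\sum_{1\le s\le\ell}\big(Cs^6\delta^{1/3}\big)^s.$$

This tends to zero because $6/1000<1/120$. ∎

Now remove the conditioning. The discarded events have probability $o(1)$ and $|y|\le1$, so the error is at least $\mathbb Ey^2-o(1)$. By Lemma 8(a), $\mathbb Ey^2\to\mathrm{mse}(\Psi(S(\eta)))$. This proves (II). ∎

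### A.4 Proof of Theorem 2

Here $\tau=1/4$ and $N=2n$.

**(a)** Let $\tilde R_{ij}=\mathbb 1(Y^\Omega_{ij}=1)/p$. Minimize $\|R'\|_F^2-2\langle R',\tilde R\rangle$ over the at most $K^{2n}$ possible preference matrices. By Bernstein's inequality, each score deviates from its mean by $\epsilon n^2/4$ with probability at most $2e^{-c\epsilon^2n^2p}$, where $c$ is absolute. A union bound proves (a).

**(b)** The partition into users and items is equitable. In Lemma 3, the matrix $S$ has range in $\mathcal V$, so its posteriors equal the priors. Thus $M=\Psi(S)$ has entries $1/(2K^2)$ within each side.

The sign matrix in the definition of $P$ has squared operator norm $2K$. Hence

$$\kappa(M)=\frac1{2K^2}\cdot\frac{2np}{16}\cdot2K=\frac{np}{8K}\le\frac1{160}.$$

Lemma 3 with $t=160$ gives $\mathcal E(80)=1/16$. Apply Theorem 1(II).

**(c)** Let $t=1/100$ and $\Gamma=I$, and consider $S(\eta)$ for a regular $\eta$. The matrix $X=\sum_r(t\mathcal T_{S(\eta)})^r(I)$ is positive definite and satisfies $X\succeq t\mathcal T_{S(\eta)}(X)$.

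Translating user types by $(x_0,s_0)$, while adding $\langle x_0,y\rangle+s_0$ to $s'$, preserves the model. So the expected posterior covariance of $(\chi_1,\dots,\chi_k)$ for a user is diagonal. Call its entries $v_l$.

Let $c_l\in(0,\infty)$ be the largest number such that $\varphi^\top X\varphi\ge c_l(\chi_l^\top\varphi)^2$ for all $\varphi$ supported on user types and summing to zero. The vector $\Sigma B\varphi$ is again of this kind. With expectations over a random user, Jensen's inequality gives

$$\varphi^\top X\varphi\ge tn\rho\,c_l\,\mathbb E(\chi_l^\top\Sigma B\varphi)^2\ge tn\rho\,c_l\Big(\frac{v_l\,\chi_l^\top\varphi}{4k}\Big)^2.$$

Maximality of $c_l$ forces $v_l\le4k/\sqrt{tn\rho}$. A posterior sample of a user's type is therefore wrong with probability at most

$$\epsilon_1:=\tfrac12\sum_lv_l\le\frac{2k^2}{\sqrt{tn\rho}}.$$

The matrix $2KM_U$ is symmetric and stochastic. By the translation symmetry, its diagonal entries are all at least $1-\epsilon_1$. If $\epsilon_1\le1/4$, this gives $M_U\succeq I/(4K)$.

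Distinct columns of $P$ have squared distance at least $K/8$. So the Gaussian look separates distinct item types by squared distance at least $tnp/16$. A union bound shows that an item is misclassified with probability at most $Ke^{-tnp/128}$.

Letting $\eta\downarrow0$, we obtain

$$\mathcal E(1/100)\le\frac{2k^2}{\sqrt{tn\rho}}+Ke^{-tnp/128}.$$

This is at most $\epsilon/2$ for large $C_\epsilon$. Theorem 1(I) proves (c). ∎
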